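\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{rem*}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\tor}{\mathbb{T}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bx}{\mathbf{x}}
\makeatletter
\def\blfootnote{\xdef\@thefnmark{}\@footnotetext}
\makeatother

\begin{document}

\title{High-dimensional sparse trigonometric approximation\\
by rounding one coefficient at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\blfootnote{\textit{Keywords and phrases:} best $m$-term approximation; Wiener
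spaces; uniform norm; deterministic rounding.}
\blfootnote{\textit{2020 Mathematics subject classification:} 42A10, 41A17,
41A25, 41A46, 41A63}

\begin{abstract}
Moeller, Stasyuk and T.~Ullrich \cite{MSU} proved dimension-free bounds for the
best $m$-term trigonometric approximation of the Wiener classes $\ca_\theta$,
$0<\theta\le1$, in $L_q$, and deduced a bound in the uniform norm. We give a
short, deterministic and self-contained proof of both results. A single
functional measures the error and the number of terms together. It is concave in
every small coefficient, so these coefficients can be rounded one after another
without increasing it. The outcome is the $L_q$-bound
$2\sqrt{q-1}\,m^{1/2-1/\theta}$, with $m$ terms in place of $4m$ and for all $m$.
In the uniform norm we also obtain a better dependence on the dimension.
\end{abstract}

\section{Introduction}

A function of many variables usually cannot be described accurately by a small
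number of parameters. Functions with summable Fourier coefficients are an
important exception. They are close to short sums of exponentials, and the length
of these sums depends only mildly on the number $d$ of variables. The purpose of
this paper is to explain this fact by an argument from calculus.

The quantity of interest is
\[
 \sigma_m(f)_{L_q}:=\inf_{s\in\Sigma_m}\|f-s\|_{L_q(\tor^d)},
\]
where $\Sigma_m$ is the set of trigonometric polynomials with at most $m$ terms.
We refer to DeVore, Temlyakov \cite{DT} and to \cite[Chapt.~7]{DTU} for the
asymptotic theory. The dependence on $d$ matters in particular for $q=\infty$,
because Jahn, T.~Ullrich and Voigtlaender \cite{JUV} showed that such errors
control the recovery of $f$ from samples.

For the Wiener classes $\ca_\theta$ (see Definition \ref{def:A}) explicit bounds
are the main result of Moeller, Stasyuk and T.~Ullrich \cite{MSU}. Let
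$0<\theta\le1$ and $2\le q<\infty$. Their Theorem~4.4 states, with
$C=(24+16\sqrt2)/3$, that
\begin{equation}\label{old:q}
 \sigma_{4m}(\ca_\theta)_{L_q}\le
 \begin{cases}
  C\sqrt q\,m^{1/2-1/\theta},& m\ge q,\\
  Cq\,m^{-1/\theta},& m<q,
 \end{cases}
\end{equation}
and that $\sigma_m(\ca_\theta)_{L_q}\ge\frac12\,3^{-1/2-1/\theta}m^{1/2-1/\theta}$.
Their Theorem~4.5 concerns polynomials $t$ with frequencies in a box
$Q\subset\zz^d$ that has at least two points in each direction. For
$m\ge4\ell_d\log\#Q$ it gives
\begin{equation}\label{old:inf}
 \sigma_{4m}(t)_{L_\infty}\le
 C_2\,(\ell_d\log\#Q)^{1/2}\,m^{1/2-1/\theta}\|t\|_{\ca_\theta},
\end{equation}
where $C_2<295$, $\ell_1:=1$ and $\ell_d:=\log d$ for $d\ge2$.

The earlier arguments for \eqref{old:q} that we know have two stages. First the
largest coefficients are split off, and Stechkin's lemma
\cite[Sect.~7.4]{DTU} reduces the problem to $\theta=1$. Then the remainder is
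sparsified. In \cite{MSU} this is done by a random choice going back to Makovoz
\cite{Mak}, which is analyzed with Bernstein's inequality, a passage from tails
to moments, and Markov's inequality. Two shorter ways through the second stage
are available. Maurey's empirical method \cite{Pis,Bar} needs random sampling,
symmetrization and Khintchine's inequality. Greedy algorithms \cite{Tem,Iva} need
the smoothness of $L_q$, a selection rule based on norming functionals, and the
solution of a recursive inequality for the error.

Our proof has one stage. Of all the tools just listed it retains only the
smoothness of $L_q$, which we verify by differentiating twice (Lemma
\ref{lem:concave}). Everything else, including Stechkin's lemma, is replaced by
the fact that a concave function on an interval is smallest at an endpoint.
Theorem \ref{thm:q} shows in this way that for all $m\in\N$
\begin{equation}\label{new:q}
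 2^{-1/\theta}m^{1/2-1/\theta}\le\sigma_m(\ca_\theta)_{L_q}
 \le2\sqrt{q-1}\;m^{1/2-1/\theta}.
\end{equation}
This contains the lower bound of \cite{MSU} and both cases of \eqref{old:q}, the
second because $\sqrt{qm}<q$ for $m<q$. The $m$ terms need not be shared between
two stages, and the upper constant is independent of $\theta$.

To reach the uniform norm we follow \cite{TB,MSU} and choose $q$ large. The
Nikol'skii inequality required for this is obtained in \cite{MSU} from modified
de la Vall\'ee Poussin operators and interpolation. We observe that the classical
device of applying Parseval's identity to a power of $t$ is enough (Theorem
\ref{thm:nik}). Theorem \ref{thm:inf} then gives, again for all $m$,
\[
 \sigma_m(t)_{L_\infty}\le
 2e^2\big(1+\log d!+\log\#Q\big)^{1/2}m^{1/2-1/\theta}\|t\|_{\ca_\theta},
\]
which implies \eqref{old:inf} with $C_2=31$.

The proofs of these results are complete in Sections \ref{sec:nik} and
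\ref{sec:main} and quote nothing beyond H\"older's inequality and Parseval's
identity. As an application, Section \ref{sec:besov} removes a factor
$(\log d)^{1/2}$ from the bound in \cite{MSU} for Besov spaces with mixed
smoothness.

\medskip
{\bf Notation.} We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. The torus
$\tor^d=[0,1)^d$ carries Lebesgue measure, so that $\|f\|_{L_q}$ is non-decreasing
in $q$. Functions are complex-valued, logarithms are natural, $\#Q$ is the
cardinality of $Q$, and $|\bj|_1=j_1+\dots+j_d$ for $\bj\in\N_0^d$.

\section{Wiener spaces and $m$-term trigonometric sums}

For $\bk\in\zz^d$ let $e_\bk(\bx):=\exp(2\pi\mathrm{i}\,\bk\cdot\bx)$ and
$\hat f(\bk):=\int_{\tor^d}f\,\overline{e_\bk}\,\mathrm{d}\bx$. Given a finite set
$Q\subset\zz^d$, let $\ct(Q)$ be the linear span of $\{e_\bk:\bk\in Q\}$. Thus
$\Sigma_m$ is the union of all $\ct(Q)$ with $\#Q\le m$. A \emph{box} is a set
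\[
 Q=\zz^d\cap\prod_{i=1}^d[A_i,B_i]\qquad\text{with integers }A_i\le B_i.
\]

\begin{defi}\label{def:A}
For $0<\theta<\infty$ the Wiener space $\ca_\theta$ consists of all
$f\in L_1(\tor^d)$ with
\[
 \|f\|_{\ca_\theta}:=\Big(\sum_{\bk\in\zz^d}|\hat f(\bk)|^\theta\Big)^{1/\theta}
 <\infty.
\]
\end{defi}

If $\mathbf F$ is a quasi-normed function space, $\sigma_m(\mathbf F)_{L_q}$ stands
for the supremum of $\sigma_m(f)_{L_q}$ over its unit ball.

\section{Nikol'skii's inequality via powers}\label{sec:nik}

The method of this section is classical. It is associated with Timan and
Ibragimov; see Nessel, Wilmes \cite{NW} and the survey \cite[Sect.~3.3]{Gor}. We
only put the constant into a convenient form. The result is not used for the
$L_q$-bound \eqref{new:q}.

\begin{theorem}\label{thm:nik}
Let $2\le q<\infty$, let $Q$ be a box and $t\in\ct(Q)$. Then
\[
 \|t\|_{L_\infty}\le e\,(d!\,\#Q)^{1/q}\,\|t\|_{L_q}.
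\]
\end{theorem}

\begin{proof}
Assume $t\ne0$ and put $r=\lceil q/2\rceil$, so that $r\le q\le2r$. The frequencies
of $t^r$ lie in $\prod_i[rA_i,rB_i]$, hence there are at most $r^d\#Q$ of them. By
the Cauchy--Schwarz inequality and Parseval's identity,
\[
 \|t\|_{L_\infty}^{2r}\le\|t^r\|_{\ca_1}^2\le r^d\,\#Q\,\|t^r\|_{L_2}^2
 \le r^d\,\#Q\,\|t\|_{L_\infty}^{2r-q}\,\|t\|_{L_q}^q.
\]
Divide by $\|t\|_{L_\infty}^{2r-q}$ and use $r^d\le d!\,e^r\le d!\,e^q$.
\end{proof}

\section{Sparse approximation by rounding in $L_q$, $2\le q\le\infty$}
\label{sec:main}

We begin with a form of the well-known $2$-uniform smoothness of $L_q$; see Ball,
Carlen, Lieb \cite{BCL} for this property and its history.

\begin{lem}\label{lem:concave}
Let $2\le q<\infty$ and let $u,v$ be continuous on $\tor^d$ with $|v|\equiv1$. Then
\[
 b\longmapsto\frac{\|u-bv\|_{L_q}^2}{q-1}-b^2
\]
is concave on $\mathbb R$.
\end{lem}

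\begin{proof}
For $\varepsilon>0$ put $P=|u-bv|^2+\varepsilon$ and
$F=\int_{\tor^d}P^{q/2}\,\mathrm{d}\bx$. Both are positive and smooth in $b$, and
primes denote derivatives in $b$. Since $P''=2$ and $(P')^2\le4P$,
\[
 (P^{q/2})''=qP^{q/2-1}+\tfrac{q(q-2)}4P^{q/2-2}(P')^2\le q(q-1)P^{q/2-1}.
\]
Integration and H\"older's inequality give $F''\le q(q-1)F^{1-2/q}$. As $2/q\le1$,
it follows that
\[
 (F^{2/q})''\le\tfrac2q\,F^{2/q-1}F''\le2(q-1).
\]
So $F^{2/q}/(q-1)-b^2$ is concave, and so is its pointwise limit as
$\varepsilon\to0$.
\end{proof}

The lemma remains true if $-b^2$ is replaced by $b(2h-b)$. This parabola rises from
$0$ to $h^2$ on $[0,h]$. Continued as a constant, it will count the terms of the
approximant.

\begin{theorem}\label{thm:q}
Let $2\le q<\infty$, $0<\theta\le1$ and $m\in\N$. For every finite
$Q\subset\zz^d$ and every $t\in\ct(Q)$ there is $s\in\Sigma_m\cap\ct(Q)$ with
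\begin{equation}\label{eq:poly}
 \|t-s\|_{L_q}\le2\sqrt{q-1}\;m^{1/2-1/\theta}\,\|t\|_{\ca_\theta}.
\end{equation}
Moreover,
\[
 2^{-1/\theta}m^{1/2-1/\theta}\le\sigma_m(\ca_\theta)_{L_q}
 \le2\sqrt{q-1}\;m^{1/2-1/\theta}.
\]
\end{theorem}

\begin{proof}
{\em Step 1. Polynomials.} By homogeneity we may write $t=\sum_{j=1}^na_jv_j$, where
$a_j>0$, $\sum_ja_j^\theta=1$, and the $v_j$ are unimodular multiples of distinct
$e_\bk$, $\bk\in Q$. Put
\[
 h=2m^{-1/\theta},\qquad
 \varphi(b)=\begin{cases}b(2h-b),&0\le b\le h,\\ h^2,&b\ge h,\end{cases}
\]
and for $b_1,\dots,b_n\ge0$ define
\[
 J(b_1,\dots,b_n)=\frac1{q-1}\Big\|t-\sum_{j=1}^nb_jv_j\Big\|_{L_q}^2
 +\sum_{j=1}^n\varphi(b_j).
\]
Start with $b_j=a_j$ for all $j$. At this point $J\le mh^2$, because the first term
vanishes and
\[
 \varphi(a_j)\le h^2\min\{1,2a_j/h\}\le h^2(2a_j/h)^\theta=mh^2a_j^\theta.
\]
By Lemma \ref{lem:concave}, $J$ is concave in $b_j\in[0,h]$ when the other variables
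are fixed. Hence we can move the $b_j$ lying in $(0,h)$, one at a time, to $0$ or to
$h$ without increasing $J$. Afterwards every non-zero $b_j$ has $\varphi(b_j)=h^2$.
For the resulting $s=\sum_jb_jv_j$ the inequality $J\le mh^2$ reads
\[
 \frac{\|t-s\|_{L_q}^2}{q-1}+h^2\,\#\{j:b_j\ne0\}\le mh^2.
\]
Both terms on the left are non-negative. The second shows that $s$ has at most $m$
terms. The first shows that $\|t-s\|_{L_q}\le h\sqrt{(q-1)m}$, which is
\eqref{eq:poly}.

{\em Step 2. The whole class.} If $\|f\|_{\ca_\theta}\le1$, then
$\sum_\bk|\hat f(\bk)|\le1$. So $f$ is a uniform limit of partial sums $t$ of its
Fourier series, and these satisfy $\|t\|_{\ca_\theta}\le1$. The upper bound follows
from Step 1 and $\sigma_m(f)_{L_q}\le\|f-t\|_{L_q}+\sigma_m(t)_{L_q}$.

{\em Step 3. The lower bound.} The function
$f(\bx)=(2m)^{-1/\theta}\sum_{k=1}^{2m}\exp(2\pi\mathrm{i}kx_1)$ has
$\|f\|_{\ca_\theta}=1$. Any $s\in\Sigma_m$ misses at least $m$ of its frequencies, so
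$\|f-s\|_{L_q}\ge\|f-s\|_{L_2}\ge\sqrt m\,(2m)^{-1/\theta}$.
\end{proof}

\begin{rem*}[Origin of the ideas]
Up to scaling, $\varphi$ is the minimax concave penalty of Zhang \cite{Zha}.
Soubies, Blanc-F\'eraud and Aubert \cite{SBA} showed that in penalized least squares
it can replace the number of non-zero coefficients without changing the minimum. This
is essentially the case $q=2$ of our rounding step, and it is the closest precedent
that we know. Passing to the better endpoint of a concave potential is a standard
technique of derandomization; see Harvey, Olver \cite{HO}. Sending each small
coefficient either to zero or to a common modulus is what the random choice in
\cite{Mak,MSU} does. A different rounding, digit by digit and based on discrepancy
theory, is used for Maurey-type bounds by Reis and Rothvoss \cite{RR}. Step 3 is the
usual Hilbert space example. Our contribution is the observation that $\varphi$,
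matched to the smoothness constant of $L_q$, bounds the error and the number of terms
at once for all $0<\theta\le1$.
\end{rem*}

Rounding creates no new frequencies. Therefore Theorem \ref{thm:nik} applies to the
error.

\begin{theorem}\label{thm:inf}
Let $0<\theta\le1$ and $m\in\N$, let $Q$ be a box and $t\in\ct(Q)$. Then
\begin{equation}\label{eq:inf}
 \sigma_m(t)_{L_\infty}\le
 2e^2\big(1+\log(d!\,\#Q)\big)^{1/2}m^{1/2-1/\theta}\|t\|_{\ca_\theta}.
\end{equation}
In particular, if $A_i<B_i$ for all $i$, then
\[
 \sigma_m(t)_{L_\infty}\le
 31\,(\ell_d\log\#Q)^{1/2}\,m^{1/2-1/\theta}\|t\|_{\ca_\theta}.
\]
\end{theorem}

\begin{proof}
Take $s$ from \eqref{eq:poly} with $q=2+\log(d!\,\#Q)$. Since $t-s\in\ct(Q)$, Theorem
\ref{thm:nik} gives $\|t-s\|_{L_\infty}\le e^2\|t-s\|_{L_q}$. This proves
\eqref{eq:inf}.

If $A_i<B_i$ for all $i$, then $d\le(\log\#Q)/\log2$. We also have $1\le d\ell_d$,
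$\log d!\le d\ell_d$ and $\ell_d\ge\log2$. Hence each of the numbers $1$, $\log d!$ and
$\log\#Q$ is at most $\ell_d(\log\#Q)/\log2$. Finally, $2e^2\sqrt{3/\log2}<31$.
\end{proof}

\section{Application -- uniform approximation of mixed Besov classes}
\label{sec:besov}

Let $I_0=\{0\}$ and $I_n=\{k\in\zz:2^{n-1}\le|k|<2^n\}$ for $n\in\N$. For
$\bj\in\N_0^d$ the block $I_\bj=I_{j_1}\times\dots\times I_{j_d}$ has $2^{|\bj|_1}$
elements, and we put $f_\bj=\sum_{\bk\in I_\bj}\hat f(\bk)e_\bk$. As in \cite{MSU}, the
space $\mathbf B^\alpha_{p,\theta}$ consists of all $f\in L_p(\tor^d)$ with
\[
 \|f\|_{\mathbf B^\alpha_{p,\theta}}:=
 \Big(\sum_{\bj\in\N_0^d}\big(2^{\alpha|\bj|_1}\|f_\bj\|_{L_p}\big)^\theta
 \Big)^{1/\theta}<\infty.
\]
In \eqref{eq:inf} the term $\log\#Q$ is not multiplied by $\log d$. If we run the
truncation argument of \cite[Thm.~5.3]{MSU} with this bound, the factor
$(\log d)^{1/2}$ of that theorem disappears.

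\begin{theorem}\label{thm:besov}
Let $m\in\N$, $2\le p<\infty$ and $0<\theta\le1$ with $(p,\theta)\ne(2,1)$. Put
\[
 \alpha=\frac1\theta-\frac12,\qquad\delta=\alpha-\frac1p>0,\qquad
 M=\frac{\max\{d/p,\alpha\}}{\delta}.
\]
Then
\[
 \sigma_m(\mathbf B^\alpha_{p,\theta})_{L_\infty}
 \le33\,\big(dM\log(2dm)\big)^{1/2}\,m^{-\alpha}.
\]
\end{theorem}

\begin{proof}
Let $\|f\|_{\mathbf B^\alpha_{p,\theta}}\le1$ and
$\beta_\bj=2^{\alpha|\bj|_1}\|f_\bj\|_{L_p}$, so that
$\sum_\bj\beta_\bj\le\sum_\bj\beta_\bj^\theta\le1$. H\"older's inequality and Parseval's
identity give $\|f_\bj\|_{\ca_\theta}\le2^{\alpha|\bj|_1}\|f_\bj\|_{L_2}\le\beta_\bj$, and
thus $\|f\|_{\ca_\theta}\le1$. The block $I_\bj$ lies in a box with at most
$2^{d+|\bj|_1}$ points. By Theorem \ref{thm:nik} and $d!\le d^d$,
\[
 \|f_\bj\|_{L_\infty}\le e\,(2d)^{d/p}\,2^{-\delta|\bj|_1}\beta_\bj.
\]
Put $\Lambda=M\log(2dm)$, $n=\lfloor\Lambda/\log2\rfloor$ and
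$t=\sum_{|\bj|_1\le n}f_\bj$. For $|\bj|_1>n$ we have $2^{|\bj|_1}\ge(2dm)^M$, whence
\[
 \|f-t\|_{L_\infty}\le e\,(2d)^{d/p}(2dm)^{-\delta M}\le e\,m^{-\alpha}.
\]
The frequencies of $t$ lie in a box $Q$ with $\#Q\le2^{(n+1)d}$. Since $M\ge1$, we
have $\Lambda\ge\log(2d)\ge\log2$, and so
\[
 1+\log(d!\,\#Q)\le1+d\log(2d)+d\Lambda\le4d\Lambda.
\]
Now \eqref{eq:inf} and $\|t\|_{\ca_\theta}\le1$ yield
$\sigma_m(f)_{L_\infty}\le(4e^2\sqrt{d\Lambda}+e)\,m^{-\alpha}$. The claim follows from
$4e^2+e/\sqrt{\log2}<33$.
\end{proof}

\end{document}
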